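# Sharpness of the Convexity Exponent for Uniform Stability of Regularization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wibisono, Rosasco, and Poggio showed that a penalty satisfying a midpoint convexity inequality with exponent $\xi$ gives a uniformly $\beta$-stable algorithm with $\beta=\mathcal O((n\lambda)^{-1/(\xi-1)})$. We ask whether an exponent $\xi>2$ is ever forced by the functions to be learned, or whether some other penalty always restores the rate $1/n$. We show that every exponent can be forced. For each $\xi>2$ we construct a class that admits a penalty of exponent $\xi$, and on which every regularization algorithm with excess risk $\varepsilon$ has a worst-case expected generalization gap of order at least $(n\varepsilon)^{-1/(\xi-1)}$. The competing penalty may be nonconvex, may depend on $n$, and may be defined on any hypothesis space. On the same class, the optimal stability among all algorithms is of order $1/(n\varepsilon^{\xi-1})$, so the slow rate is a cost of regularization itself. Both rates are exact up to constants, for losses that include the hinge, logistic, and square losses.

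## 1 Introduction

A learning algorithm receives a dataset $\mathbf z=((x_1,y_1),\dots,(x_n,y_n))$ of independent examples and returns a predictor $f_{\mathbf z}$. A *regularization algorithm* selects it by solving

$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^nV(f(x_i),y_i)+\lambda\mathcal P(f)\Big\}.\tag{1}$$

One purpose of the penalty $\mathcal P$ is to make the solution insensitive to individual examples. This property, uniform stability, implies generalization [1]. Wibisono, Rosasco, and Poggio [13] gave a sufficient condition for it. In the supremum norm, which is all that their proof needs, the condition reads

$$\mathcal P(f)+\mathcal P(g)-2\mathcal P\Big(\frac{f+g}2\Big)\ge C\|f-g\|_\infty^\xi,\tag{2}$$

and it gives stability $\beta=\mathcal O((n\lambda)^{-1/(\xi-1)})$.

This is a whole scale of rates, yet all the examples in [13] have $\xi=2$. Their square-summable features and coercive penalties place every sublevel set inside a ball of a reproducing kernel Hilbert space, where Tikhonov regularization is available. Outside that setting, a user with a class $\mathcal F$ of target functions is still free to choose $\mathcal H$ and $\mathcal P$. We therefore ask: *if $\mathcal F$ can be learned with a penalty of exponent $\xi>2$, can it always be learned more stably with another penalty?*

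The obvious candidate for a counterexample is the unit ball of $\ell_p$ for $p>2$, which carries no bounded strongly convex function with a dimension-free constant [5]. This candidate fails. We show in Section 6 that nonlinear predictors restore the rate $1/n$ for it.

Nevertheless, the answer is negative. Informally, our main result says that for every $\xi>2$ there is a class $\mathcal F_\xi$, carrying a bounded penalty that satisfies Eq. (2), on which the best stability compatible with excess risk $\varepsilon$ is

$$\beta\asymp\Big(\frac1{n\varepsilon}\Big)^{\frac1{\xi-1}}\ \text{ among regularization algorithms},\qquad \beta\asymp\frac1{n\varepsilon^{\xi-1}}\ \text{ among all algorithms}.$$

This holds throughout the range $n^{-1/\xi}\lesssim\varepsilon\lesssim1$. Thus no change of penalty improves the bound of [13] on this class. The first lower bound holds even for the expected generalization gap. In particular, the threshold $\xi=3$, which enters [13] through a concentration inequality, has an intrinsic meaning: beyond it, there may be no accurate regularization algorithm with gap $\mathcal O(n^{-1/2})$.

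The closest earlier lower bounds that we know of are those of Chen, Jin, and Yu [3], of Vary, Martínez-Rubio, and Rebeschini [12], who treat uniformly convex regularization in $\ell_p$, and of Dagan and Feldman [4]. The first two rest on minimax risk bounds and the third on relabeling examples. None uses the variational form (1), and on $\mathcal F_\xi$ an argument valid for all algorithms cannot give more than the second rate above. Stable regularization has also been related to online learning [9], and online learning to uniformly convex penalties [11]. We use the latter connection to construct our penalty.

Section 2 fixes the setting. Section 3 proves an inequality that every regularization algorithm satisfies. Section 4 constructs the function classes, and Section 5 proves the main theorem. Section 6 treats the $\ell_p$ ball, and Section 7 discusses the results.

## 2 Problem Setting

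We first describe the losses and the quantities by which algorithms are compared, and then recall the known upper bound.

### 2.1 Accuracy, Stability, and Generalization

Let $\mathcal Y=\{-1,1\}$. The input space $\mathcal X$ is countable, except in Section 6. The loss is $V(a,y)=\phi(ya)$, where

(i) $\phi\colon\mathbb R\to[0,+\infty)$ is convex;

(ii) $b:=\phi(0)-\phi(1)>0$.

The hinge, logistic, square, and absolute losses are of this form. Let $L$ be the Lipschitz constant of $\phi$ on $[-1,1]$. By convexity, $\phi(a)\le\phi(0)-ba$ for $0\le a\le1$.

We write $\mathcal E_\rho$ for the expected risk under a distribution $\rho$, $\mathcal E_{\mathbf z}$ for the empirical risk, and $\hat{\mathbf z}$ for the empirical distribution of $\mathbf z$. Fix the sample size $n$ and a class $\mathcal F\subset[-1,1]^{\mathcal X}$.

**Accuracy.** An algorithm is *$\varepsilon$-accurate on $\mathcal F$* if, for every $\rho$,

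$$\mathbb E_{\mathbf z\sim\rho^n}\,\mathcal E_\rho(f_{\mathbf z})\le\inf_{f\in\mathcal F}\mathcal E_\rho(f)+\varepsilon.$$

Its output need not belong to $\mathcal F$.

**Stability.** An algorithm is *uniformly $\beta$-stable* if $|V(f_{\mathbf z}(x),y)-V(f_{\mathbf z^j}(x),y)|\le\beta$ for all $(x,y)$ and all datasets $\mathbf z,\mathbf z^j$ that differ only in the $j$th example.

**Generalization.** The *gap* of an algorithm is

$$G=\sup_\rho\ \mathbb E_{\mathbf z\sim\rho^n}\big[\mathcal E_\rho(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})\big],$$

where $\rho$ ranges over finitely supported distributions. For a uniformly $\beta$-stable algorithm, the expectation is at most $\beta$ under every distribution for which it is defined [1]. In particular, $G\le\beta$.

In a regularization algorithm, $\mathcal H$ may be any set of real functions on $\mathcal X$, and $\mathcal P$ may be any real function on $\mathcal H$. These objects and $\lambda$ may depend on $n$, $\varepsilon$, $\mathcal F$, and the loss, but not on the data. We assume only that the minimum in Eq. (1) is attained. Ties may be broken arbitrarily.

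### 2.2 Convexity Exponents

We say that $\mathcal F$ *admits the exponent $\xi>1$* if there are a convex set $\mathcal H$ with $\mathcal F\subset\mathcal H\subset[-1,1]^{\mathcal X}$ and a penalty $\mathcal P\colon\mathcal H\to[0,+\infty)$ such that:

- $\mathcal P\le1$ on $\mathcal F$;
- Eq. (2) holds on $\mathcal H$ for some $C>0$;
- the minimum in Eq. (1) is attained for all $\mathbf z$ and $\lambda>0$.

The following is Theorem 3.5 of [13] in our notation, together with its standard consequence for accuracy.

**Theorem 2.1.** *For such a penalty,*

$$L\|f_{\mathbf z}-f_{\mathbf z^j}\|_\infty\le\beta:=\Big(\frac{L^\xi}{n\lambda C}\Big)^{\frac1{\xi-1}}.$$

*The algorithm is uniformly $\beta$-stable and $(\lambda+\beta)$-accurate on $\mathcal F$.*

*Proof.* Compare each of $f_{\mathbf z}$ and $f_{\mathbf z^j}$ with their midpoint in its own objective, and add the two inequalities. By convexity of the loss, the $n-1$ common examples can be dropped. This leaves

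$$\mathcal P(f_{\mathbf z})+\mathcal P(f_{\mathbf z^j})-2\mathcal P\Big(\frac{f_{\mathbf z}+f_{\mathbf z^j}}2\Big)\le\frac L{n\lambda}\|f_{\mathbf z}-f_{\mathbf z^j}\|_\infty,\tag{3}$$

and Eq. (2) gives stability. For $f\in\mathcal F$ we then have $\mathbb E\,\mathcal E_\rho(f_{\mathbf z})\le\mathbb E\,\mathcal E_{\mathbf z}(f_{\mathbf z})+\beta\le\mathcal E_\rho(f)+\lambda+\beta$. □

## 3 Regularization Algorithms under Resampling

The optimal value of Eq. (1) is a concave function of the empirical distribution. We show that sampling lowers it by at most $G$ on average, while pooling samples never lowers it. Alternating these two operations gives our lower bound.

### 3.1 The Optimal Value

Fix a regularization algorithm with gap $G$ that is $\varepsilon$-accurate on $\mathcal F$. Let $\mathcal X_0\subset\mathcal X$ be finite. All distributions in this section are on $\mathcal Z_0=\mathcal X_0\times\mathcal Y$. Define

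$$R_\rho(f)=\mathcal E_\rho(f)-\phi(0),\qquad \Phi(\rho)=\min_{\mathbf z\in\mathcal Z_0^n}\big\{R_\rho(f_{\mathbf z})+\lambda\mathcal P(f_{\mathbf z})\big\}.$$

As a minimum of finitely many affine functions, $\Phi$ is finite and concave. By Eq. (1),

$$\Phi(\hat{\mathbf z})=R_{\hat{\mathbf z}}(f_{\mathbf z})+\lambda\mathcal P(f_{\mathbf z}).$$

Call a distribution $\pi$ *symmetric* if $\pi(x,1)=\pi(x,-1)$ for all $x$. In that case $R_\pi(f)\ge0$ for every function $f$, since $\phi(a)+\phi(-a)\ge2\phi(0)$.

**Lemma 3.1.** *(a) For every $\rho$, we have $\mathbb E_{\mathbf z\sim\rho^n}\Phi(\hat{\mathbf z})\ge\Phi(\rho)-G$.*

*(b) If $\rho=(\rho'+\pi)/2$ with $\pi$ symmetric, then*

$$\Phi(\rho')\le\Phi(\rho)+G+\varepsilon+\inf_{f\in\mathcal F}R_\rho(f).$$

*Proof.* For $\mathbf z\sim\rho^n$, the definitions of $\Phi$ and $G$ and Jensen's inequality give

$$\Phi(\rho)\le\mathbb E\big[R_\rho(f_{\mathbf z})+\lambda\mathcal P(f_{\mathbf z})\big]\le\mathbb E\,\Phi(\hat{\mathbf z})+G\le\Phi(\rho)+G.$$

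This proves (a). In (b) we have $R_{\rho'}=2R_\rho-R_\pi\le2R_\rho$, so

$$\Phi(\rho')\le\mathbb E\big[R_\rho(f_{\mathbf z})+\lambda\mathcal P(f_{\mathbf z})\big]+\mathbb E\,R_\rho(f_{\mathbf z}).$$

The first term is at most $\Phi(\rho)+G$, and accuracy bounds the second. □

### 3.2 Resampling Chains

A *resampling chain* is a sequence $\mu_0,\dots,\mu_J$ of random distributions, each taking finitely many values, with two properties. First, $\mu_0$ is always symmetric. Second, for each $j<J$ there are a dataset $\mathbf z$, with conditional law $\mu_j^n$ given $\mu_j$, and a random variable $W$ such that $\mathbb E[\hat{\mathbf z}\mid W]$ has the law of $\mu_{j+1}$.

All the $\mu_j$ then have the same mean $\nu$, and $\nu$ is symmetric.

**Theorem 3.2.** *If $0\in\mathcal F$, then every resampling chain satisfies*

$$(J+2)G+2\varepsilon\ \ge\ -\,\mathbb E\inf_{f\in\mathcal F}R_{(3\nu+\mu_J)/4}(f).$$

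*Proof.* Put $\Phi_j=\mathbb E\,\Phi((\nu+\mu_j)/2)$. Fix $j<J$ and take $\mathbf z$ and $W$ as in the definition. Form $\mathbf z'$ by replacing each example of $\mathbf z$, independently with probability $1/2$, by a fresh draw from $\nu$.

Given $\mu_j$, the dataset $\mathbf z'$ is i.i.d. from $(\nu+\mu_j)/2$. Moreover, $\mathbb E[\hat{\mathbf z}'\mid W]$ has the law of $(\nu+\mu_{j+1})/2$. Concavity and Lemma 3.1(a) give

$$\Phi_{j+1}\ge\mathbb E\,\Phi(\hat{\mathbf z}')\ge\Phi_j-G.$$

Hence $\Phi_0\le\Phi_J+JG$.

Next apply Lemma 3.1(b) with $\rho'=\nu$ and $\pi=\mu_0$. Since $0\in\mathcal F$, taking expectations gives $\Phi(\nu)\le\Phi_0+G+\varepsilon$.

Finally apply it with $\rho'=(\nu+\mu_J)/2$ and $\pi=\nu$. Here $\rho=(3\nu+\mu_J)/4$ has mean $\nu$, so concavity gives

$$\Phi_J\le\Phi(\nu)+G+\varepsilon+\mathbb E\inf_{f\in\mathcal F}R_\rho(f).$$

The theorem is the sum of these three inequalities. □

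If $f_{\mathbf z}$ minimizes Eq. (1) only up to an additive error $\tau$, the same proofs apply with $G+\tau$ in place of $G$.

## 4 Construction of the Function Classes

To use Theorem 3.2, we need a class that fits the last distribution of a chain and still carries a good penalty. We build the chain on a graph of large girth. Its alternation of merging and thinning resembles the selection scheme of Munro and Paterson [7]. The contrast between the local and global geometry of such graphs is familiar from coarse geometry [14].

Throughout this section, $n,M\ge1$ are integers and $J\ge2$ is even. We write $[M]=\{1,\dots,M\}$.

### 4.1 A Resampling Chain on a Graph

Let $\Sigma_0=[M]\times\mathcal Y$, and let $\Sigma_j=[M]\times[n]$ for $1\le j\le J$. We call elements of these sets *slots*. The first coordinate of a slot is its *group*.

Consider a finite directed multigraph with layers $U_0,\dots,U_J$ such that:

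- each vertex of $U_j$, $j<J$, has one outgoing edge for each *word* $(s_1,\dots,s_n)\in\Sigma_j^n$, and these edges end in $U_{j+1}$;
- each vertex of $U_j$, $j\ge1$, has exactly $M$ incoming edges, numbered by $[M]$.

Such a multigraph can be built layer by layer, since $M$ divides the number of edges leaving a layer. Every finite cover inherits both properties.

A finite multigraph has finite covers of arbitrarily large girth. Indeed, its fundamental group is free and hence residually finite, so some normal subgroup of finite index avoids the finitely many conjugacy classes of short, cyclically reduced closed walks. Choose a cover of girth greater than $20J$, and let $\Gamma$ be the disjoint union of $M$ copies of it. From now on, $U_j$ denotes a layer of $\Gamma$. Girth and the distance $d$ ignore edge directions.

Let $\mathcal X_0=U_0\times[M]$. We call $o$ the *root* of $x=(o,i)$ and of the examples $(x,\pm1)$. Each vertex of $U_j$ holds one example in each slot of $\Sigma_j$, as follows.

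- Slot $(i,y)$ of $o\in U_0$ holds $((o,i),y)$.
- An edge with word $(s_1,\dots,s_n)$ *carries* the examples held in slots $s_1,\dots,s_n$ of its tail. If it is the $i$th incoming edge of its head, it places them in slots $(i,1),\dots,(i,n)$ of the head.

Let $\rho_u$ be the law of the example in a uniformly random slot of $u$. Let $\mu_j=\rho_u$ with $u$ uniform in $U_j$.

These distributions form a resampling chain. For a uniformly random edge from $U_j$ to $U_{j+1}$, the tail $u$ and the head $W$ are both uniform. Given $u$, the carried dataset has law $\rho_u^n$. Given $W$, its mean empirical distribution is $\rho_W$. Finally, $\mu_0$ is symmetric, and $\nu$ is uniform on $\mathcal Z_0$.

### 4.2 The Predictors

Call an edge *good* if the $n$ slots in its word belong to distinct groups. For an example $z$ with root $o$, let $T_z$ be the union of $o$ and all directed paths from $o$ that consist of good edges carrying $z$. By the girth assumption, $T_z$ is a tree. It has depth at most $J$, and its edges point away from $o$.

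**Lemma 4.1.** *(a) Every edge lies in at most $n$ of the trees $T_z$.*

*(b) Every path with three edges lies in at most one of them.*

*(c) The trees $T_{(x,1)}$ and $T_{(x,-1)}$ meet only at their root.*

*Proof.* Part (a) holds because an edge carries at most $n$ examples.

For (b), note that an example enters a given vertex through at most one edge. Otherwise there would be two directed paths from its root to that vertex, contradicting the girth. Suppose that a path with three edges lies in $T_z$ and $T_{z'}$, where $z\ne z'$, and let $u$ be the head of its middle edge. Both examples enter $u$ through that edge, so all slots of $u$ that hold them belong to one group. The other edge of the path at $u$ must leave $u$. Being good, it cannot carry both examples, a contradiction.

For (c), the two examples lie in one group at their root, so no good edge leaving the root carries both. The claim follows because the ball of radius $J$ about the root is a tree. □

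For integers $t\ge0$, define

$$\psi(t)=\frac4{J^2}\sum_{k\ge0}(J-1-t-2k)_+,$$

and put $\psi(\infty)=0$. Then $\psi(0)=1$, $\psi(t)=0$ for $t\ge J$, and $0\le\psi(t)-\psi(t+1)\le2/J$. For $u\in U_J$, let

$$f_u(x)=\psi\big(d(u,T_{(x,1)})\big)-\psi\big(d(u,T_{(x,-1)})\big).$$

Let $\mathcal K=\mathcal K_{n,J,M}\subset[-1,1]^{\mathcal X_0}$ be the convex hull of the functions $\pm f_u$.

**Proposition 4.2.** *Let $0<a\le1$. Suppose that $\mathcal X\supset\mathcal X_0$ and that $\mathcal F$ contains $a\mathcal K$, extended by zero. Then every regularization algorithm that is $\varepsilon$-accurate on $\mathcal F$ at sample size $n$ satisfies*

$$(J+2)G+2\varepsilon\ge\frac{ba}4-\frac{L(1+Jn^2)}M.$$

*Proof.* Choose $u\in U_J$ and one of its slots uniformly, and trace the example $(x,y)$ in that slot back to its root. A uniform vertex and slot in one layer determine a uniform incoming edge, and then a uniform vertex and slot in the preceding layer. Thus each of the $J$ edges on the path has a uniformly distributed word. Each fails to be good with probability at most $\binom n2/M$.

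If all these edges are good, then $u\in T_{(x,y)}$, and $d(u,T_{(x,-y)})=J$ by Lemma 4.1(c) and the girth. In that case $yf_u(x)=1$. Consequently,

$$\mathbb E\,R_{\rho_u}(af_u)\le\phi(a)-\phi(0)+2L\cdot\frac{Jn^2}{2M}\le-ba+\frac{LJn^2}M.$$

The function $f_u$ vanishes outside one of the $M$ copies forming $\Gamma$, so $R_\nu(af_u)\le L/M$. Now apply Theorem 3.2. □

### 4.3 Local Structure of the Predictors

The predictors that are nonzero at a given input are nearly linear in a common set of bounded features. The features depend on that input. The tree factorization in the proof is an instance of a standard one for radial kernels [6].

**Lemma 4.3.** *For every $x_0\in\mathcal X_0$ there are Euclidean vectors $\theta(x)$, $x\in\mathcal X_0$, with $\|\theta(x)\|^2\le5$, such that every $f_u$ with $f_u(x_0)\neq0$ has the form*

$$f_u(x)=\langle\alpha_u,\theta(x)\rangle+h_u(x),\qquad \|\alpha_u\|^2\le18,\quad\|h_u\|_\infty\le\frac4J,\quad\sum_xh_u(x)^2\le\frac{16n}J.$$

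*Proof.* Let $o$ be the root of $x_0$. If $f_u(x_0)\ne0$, then $d(o,u)\le2J$. Call an example $z$ *near* if $d(o,T_z)\le3J$. For every other example, $\psi(d(u,T_z))=0$.

The trees of near examples lie in the ball of radius $5J$ about $o$. Since the girth exceeds $20J$, this ball is a tree whose distances agree with those of $\Gamma$. Root it at $o$, ignoring edge directions, and attach an infinite ray above $o$. Every vertex then has an infinite chain of ancestors, beginning with itself.

For a vertex $v$ of the ball, define vectors indexed by pairs of a vertex $w$ and an integer $1\le t<J$:

$$A_v(w,t)=\tfrac2J\,\mathbf 1\{w\text{ is an ancestor of }v,\ d(v,w)<t\},$$

$$B_v(w,t)=\tfrac2J\,\mathbf 1\{w\text{ is an ancestor of }v,\ d(v,w)<J-t\}.$$

Both have squared norm at most $2$. A common ancestor $w$ of $u$ and $v$ contributes $4J^{-2}(J-1-d(u,w)-d(v,w))_+$ to $\langle A_u,B_v\rangle$. As $w$ varies, $d(u,w)+d(v,w)$ takes each value $d(u,v)+2k$, $k\ge0$, exactly once. Hence

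$$\langle A_u,B_v\rangle=\psi(d(u,v)).$$

For near $z$, let $p(z)$ be the vertex of $T_z$ closest to $o$. Let $c(z)$ be the number of edges of the path $[o,u]$ that lie in $T_z$. Then

$$d(u,T_z)=d(u,p(z))-c(z).$$

Indeed, if $p(z)\in[o,u]$, the path follows $T_z$ from $p(z)$ for $c(z)$ edges and reaches the vertex of $T_z$ closest to $u$. Otherwise $c(z)=0$, and $p(z)$ is that closest vertex.

Put $B_z=B_{p(z)}$ for near $z$, and put $B_z=0$ and $c(z)=0$ otherwise. For every $z$ we obtain

$$\psi(d(u,T_z))=\langle A_u,B_z\rangle+r(z),\qquad0\le r(z)\le\frac{2c(z)}J.$$

The path $[o,u]$ has at most $2J$ edges, and $T_z$ contains $(c(z)-2)_+$ of its three-edge subpaths. Lemma 4.1 therefore gives

$$\sum_zc(z)\le2Jn,\qquad\sum_z(c(z)-2)_+\le2J.$$

Write $r=r_1+r_2$, where $r_2=\min\{r,4/J\}$. Then $\sum_zr_1(z)\le4$, and $\sum_zr_2(z)^2\le(4/J)\sum_zr(z)\le16n/J$. With $e_x$ the coordinate vectors of $\mathbb R^{\mathcal X_0}$, take

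$$\theta(x)=\big(B_{(x,1)}-B_{(x,-1)},\,e_x\big),\qquad\alpha_u=\big(A_u,\ r_1(\cdot,1)-r_1(\cdot,-1)\big),$$

and $h_u=r_2(\cdot,1)-r_2(\cdot,-1)$. The stated bounds follow because $B_z$, $r_1$, and $r_2$ are nonnegative. □

We combine these local descriptions through online prediction. In round $t$, a forecaster sees $x_t$, predicts $q_t\in[-1,1]$, and then sees $y_t\in\mathcal Y$. Its *regret* to $f$ is $\sum_ty_t(f(x_t)-q_t)$. We use two standard results, both valid for all sequences of at most $m$ rounds.

- Projected online gradient ascent on a compact convex Euclidean set of diameter $D$, with linear gains of norm at most $B$, has regret at most $DB\sqrt m$ [15].
- Exponentially weighted averaging of $N$ experts with gains in $[-1,1]$ has regret at most $\sqrt{2m\log N}$ to each expert [2, Theorem 2.2].

**Lemma 4.4.** *There is an absolute constant $c_1$ such that, for every $m$, some deterministic forecaster has regret at most*

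$$\operatorname{Reg}(m)=c_1\Big(\sqrt{m\log(m+1)}+\min\Big\{\frac mJ,\sqrt{\frac{mn}J}\Big\}\Big)$$

*to every $f\in\mathcal K$, on every sequence of at most $m$ rounds.*

*Proof.* For each $\tau\in[m]$, define an expert that predicts zero before round $\tau$. It then applies Lemma 4.3 with $x_0=x_\tau$ and competes with those functions $\pm f_u$ that are nonzero at $x_\tau$. If there are none, it continues to predict zero.

The expert has two strategies. The first runs gradient ascent on the convex hull of the corresponding vectors $\pm\alpha_u$, with features $\theta(x_t)$. It writes its current point as a convex combination and predicts with the same combination of the functions $\pm f_u$. Since $\|h_u\|_\infty\le4/J$, its regret is at most $2\sqrt{90m}+8m/J$.

The second uses the vectors $\pm(\alpha_u,h_u)$ and the features $(\theta(x_t),e_{x_t})$, which represent the functions exactly. Its regret is at most $2\sqrt{6(18+16n/J)m}$. Both strategies predict in $[-1,1]$, and the expert uses the one with the smaller bound.

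Combine these $m$ experts and the zero expert by exponential weights. For $f=\pm f_u$, compare with expert $\tau$, where $\tau$ is the first round with $f(x_\tau)\neq0$. If there is no such round, compare with the zero expert. This proves the bound for $\pm f_u$. Regret is affine in $f$, so the bound extends to $\mathcal K$. □

### 4.4 The Penalty Function

We now pass from regret to martingales, and from martingales to a penalty. This route follows Srebro, Sridharan, and Tewari [11], and its last step is Pisier's construction [8].

A *dyadic martingale* in a set of functions is a finite sequence $g_0,\dots,g_T$ in that set with $g_t=g_{t-1}+\sigma_t\Delta_t$. Here $g_0$ is deterministic, the $\sigma_t$ are independent uniform signs, and $\Delta_t$ is determined by $\sigma_1,\dots,\sigma_{t-1}$. Let $N_\gamma$ be the number of times $t$ with $\|\Delta_t\|_\infty>\gamma$.

**Lemma 4.5.** *There is an absolute constant $c_2$ such that every dyadic martingale in $\mathcal K$ satisfies, for $0<\gamma\le1$,*

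$$\mathbb E\,N_\gamma\le\frac{c_2}{\gamma^2}\Big(\log\frac2\gamma+\frac nJ\,\mathbf 1\{\gamma<c_2/J\}\Big).$$

*Proof.* For $c_2$ large enough, there is an integer $m\ge1$, at most half the right side, with $\operatorname{Reg}(m)\le\gamma m/2$. Indeed, the first term of $\operatorname{Reg}(m)$ is at most $\gamma m/4$ once $m$ exceeds a constant multiple of $\gamma^{-2}\log(2/\gamma)$. The second is at most $\gamma m/4$ if either $\gamma\ge4c_1/J$ or $m\ge16c_1^2n/(J\gamma^2)$.

At each of the first $m$ times $t$ with $\|\Delta_t\|_\infty>\gamma$, play one round with the forecaster of Lemma 4.4. Give it an input $x_t$ with $|\Delta_t(x_t)|>\gamma$, and the label $y_t=\sigma_t\operatorname{sign}\Delta_t(x_t)$. Let $I_t$ indicate that a round is played at time $t$. The variables $I_t$, $x_t$, and $q_t$ are determined before $\sigma_t$, so

$$\mathbb E\big[I_ty_t(g_T(x_t)-q_t)\big]=\mathbb E\big[I_ty_t(g_t(x_t)-q_t)\big]=\mathbb E\big[I_t|\Delta_t(x_t)|\big]\ge\gamma\,\mathbb E\,I_t.$$

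Sum over $t$ and use the regret bound for $g_T\in\mathcal K$. This gives $\mathbb E\min\{N_\gamma,m\}\le m/2$, and hence $\Pr(N_\gamma\ge m)\le1/2$.

Conditionally on the past, the process after the $m$th round is again a dyadic martingale in $\mathcal K$. By induction, $\Pr(N_\gamma\ge km)\le2^{-k}$. Therefore $\mathbb E\,N_\gamma\le2m$. □

**Lemma 4.6.** *Let $\mathcal S=-\mathcal S$ be a compact convex subset of $\mathbb R^{\mathcal X_0}$, and let $\omega\ge0$ be lower semicontinuous. Suppose that $\mathbb E\sum_t\omega(\|\Delta_t\|_\infty)\le1$ for every dyadic martingale in $\mathcal S$. Then there is a lower semicontinuous $\mathcal P\colon\mathcal S\to[0,1]$ with $\mathcal P(0)=0$ and*

$$\mathcal P(f)+\mathcal P(g)-2\mathcal P\Big(\frac{f+g}2\Big)\ge2\,\omega\Big(\frac{\|f-g\|_\infty}2\Big).\tag{4}$$

*Proof.* Let $Q(f)\in[0,1]$ be the supremum of $\mathbb E\sum_t\omega(\|\Delta_t\|_\infty)$ over dyadic martingales in $\mathcal S$ starting at $f$. The function $Q$ is even. A martingale starting at $(f+g)/2$ may first move to $f$ or $g$, so

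$$Q\Big(\frac{f+g}2\Big)\ge\omega\Big(\frac{\|f-g\|_\infty}2\Big)+\frac{Q(f)+Q(g)}2.$$

The upper semicontinuous envelope $\bar Q$ is also even. It satisfies the same inequality, as one sees by taking sequences that realize $\bar Q(f)$ and $\bar Q(g)$ and using the lower semicontinuity of $\omega$. The choice $g=-f$ shows that $\bar Q$ is largest at $0$. Set $\mathcal P=\bar Q(0)-\bar Q$. □

**Proposition 4.7.** *Let $\xi>2$ and $a_{n,J}=\min\{1,(J^{\xi-1}/n)^{1/\xi}\}$. There is a lower semicontinuous $\mathcal P\colon a_{n,J}\mathcal K\to[0,1]$ with $\mathcal P(0)=0$ that satisfies Eq. (2), with $C$ depending only on $\xi$.*

*Proof.* A dyadic martingale in $\mathcal K$ has $\|\Delta_t\|_\infty\le1$. By Lemma 4.5,

$$\mathbb E\sum_t\|\Delta_t\|_\infty^\xi\le\sum_{k\ge1}2^{-(k-1)\xi}\,\mathbb E\,N_{2^{-k}}\le C_\xi\Big(1+\frac nJ\,J^{2-\xi}\Big),$$

where the series converge because $\xi>2$. After scaling by $a_{n,J}$, the bound is at most $2C_\xi$. Apply Lemma 4.6 with $\omega(t)=t^\xi/(2C_\xi)$. □

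## 5 Optimal Stability of Regularization Algorithms

We now assemble the finite classes into one class that works for all sample sizes and accuracies.

Consider countably many *blocks*: compact convex sets $\mathcal S_i\subset[-1,1]^{\mathcal X_i}$ containing $0$, on disjoint finite domains $\mathcal X_i$. Suppose that they carry penalties $\mathcal P_i$ as in the conclusion of Lemma 4.6, with a common $\omega$. Extend all functions by zero to $\mathcal X=\bigcup_i\mathcal X_i$, and let $\mathcal F=\bigcup_i\mathcal S_i$. On the convex set $\mathcal H$ of finite sums $\sum_if_i$ with $f_i\in\mathcal S_i$, put

$$\mathcal P\Big(\sum_if_i\Big)=\sum_i\mathcal P_i(f_i).$$

Then $\mathcal P\le1$ on $\mathcal F$. Eq. (4) holds on $\mathcal H$, since $\|f-g\|_\infty$ is attained in one block and the other blocks contribute nonnegative amounts. The minimum in Eq. (1) is attained, since a dataset meets finitely many blocks and zero is optimal in the others.

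For $\xi>2$, let $\mathcal F_\xi$ be obtained in this way from two families of blocks:

- the sets $a_{n,J}\mathcal K_{n,J,M}$, for all $n$, $M$, and even $J$, with the penalties of Proposition 4.7;
- the cubes $[-k^{-1/\xi},k^{-1/\xi}]^k$, for all $k\ge1$, with the penalty $\sum_x|f(x)|^\xi$.

The cube penalty satisfies Eq. (2) with $C=2^{1-\xi}$, by Clarkson's inequality. Thus $\mathcal F_\xi$ admits the exponent $\xi$. The class does not depend on the loss.

**Theorem 5.1.** *Let $\xi>2$. There is a constant $c_0$ such that the following hold whenever $c_0n^{-1/\xi}\le\varepsilon\le b/16$. All constants depend only on $\xi$ and the loss.*

*(a) Every regularization algorithm that is $\varepsilon$-accurate on $\mathcal F_\xi$ has*

$$G\ge\frac25\Big(\frac b{16}\Big)^{\frac\xi{\xi-1}}\Big(\frac1{n\varepsilon}\Big)^{\frac1{\xi-1}},$$

*and the same lower bound holds for its uniform stability $\beta$.*

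*(b) The penalty constructed above, with $\lambda=\varepsilon/2$, is $\varepsilon$-accurate on $\mathcal F_\xi$ and has $\beta=\mathcal O((n\varepsilon)^{-1/(\xi-1)})$.*

*(c) Among all algorithms that are $\varepsilon$-accurate on $\mathcal F_\xi$, the optimal uniform stability is $\Theta(1/(n\varepsilon^{\xi-1}))$.*

*Proof.* (a) Take $c_0\ge b/16$, so that $a=16\varepsilon/b$ lies in $[n^{-1/\xi},1]$. Put $J_0=(na^\xi)^{1/(\xi-1)}\ge1$, and let $J$ be the least even integer with $J\ge J_0$. Then $a_{n,J}\ge a$ and $J+2\le5J_0$.

The class $\mathcal F_\xi$ contains $a\mathcal K_{n,J,M}$ for every $M$. Letting $M\to\infty$ in Proposition 4.2 gives

$$(J+2)G+2\varepsilon\ge\frac{ba}4=4\varepsilon.$$

Hence $G\ge2\varepsilon/(5J_0)$, which is the stated bound.

(b) Theorem 2.1 gives the bound on $\beta$. For $c_0$ large enough, this bound is at most $\varepsilon/2$, so the algorithm is $\varepsilon$-accurate.

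(c) The upper bound uses the standard device of averaging over disjoint subsamples [4, 10]. Let $n_0=\lceil(c_0/\varepsilon)^\xi\rceil\le n$. Run the algorithm of (b) on $\lfloor n/n_0\rfloor$ disjoint subsamples of size $n_0$, and average the outputs. The average is $\varepsilon$-accurate by convexity of the loss. Replacing one example changes at most one output, by at most $\varepsilon/(2L)$ in the supremum norm. Therefore

$$\beta\le\frac{\varepsilon}{2\lfloor n/n_0\rfloor}\le\frac{\varepsilon n_0}n=\mathcal O\Big(\frac1{n\varepsilon^{\xi-1}}\Big).$$

The lower bound is a relabeling argument of the kind used in [4]. Let $a=2\varepsilon/b$ and $k=\lfloor a^{-\xi}\rfloor$. The cube of dimension $k$ contains $a\sigma$ for every $\sigma\in\{-1,1\}^k$. Choose $\sigma$ uniformly, and sample uniformly from the examples $(i,\sigma_i)$, $i\in[k]$.

Reversing $\sigma_i$ preserves the law of $\sigma$ and changes $n/k$ examples on average. Thus $\mathbb E\,V(f_{\mathbf z}(i),\sigma_i)$ and $\mathbb E\,V(f_{\mathbf z}(i),-\sigma_i)$ differ by at most $\beta n/k$. Their sum is at least $2\phi(0)$. Averaging over $i$ and using accuracy, we get

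$$\phi(0)-\frac{\beta n}{2k}\le\phi(a)+\varepsilon\le\phi(0)-\varepsilon.$$

Hence $\beta\ge2\varepsilon k/n$, which has the required order. □

At fixed accuracy, no regularization algorithm on $\mathcal F_3$ has $\beta=o(n^{-1/2})$, the condition used in [13] to deduce generalization. On $\mathcal F_\xi$ with $\xi>3$, even $\sqrt n\,G$ must tend to infinity. The exponent also cannot be lowered by approximating the class.

**Corollary 5.2.** *Let $2\le\xi'<\xi$. If $\mathcal F'$ admits the exponent $\xi'$, then some $f\in\mathcal F_\xi$ is at uniform distance at least $1/32$ from $\mathcal F'$.*

*Proof.* Suppose otherwise, and use the hinge loss, for which $b=L=1$. By Theorem 2.1, the penalty of $\mathcal F'$ with $\lambda=1/64$ is $1/16$-accurate on $\mathcal F_\xi$ for large $n$. It has $\beta=\mathcal O(n^{-1/(\xi'-1)})$, contradicting Theorem 5.1(a). □

Beyond the scale of powers, the best rate can be arbitrarily slow.

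**Corollary 5.3.** *Let $\delta_n>0$ tend to zero. There are a class $\mathcal F$ and a penalty such that, for every fixed $\lambda>0$, regularization is uniformly $\beta_n$-stable and $(\lambda+\beta_n)$-accurate on $\mathcal F$, with $\beta_n\to0$. Yet for all large $n$, every regularization algorithm that is $b/16$-accurate on $\mathcal F$ has $G\ge\delta_n$.*

*Proof.* Choose even integers $J_n\to\infty$ with $J_n\delta_n\to0$, and use the blocks $\mathcal K_{n,J_n,M}$ for all $n$ and $M$. Proposition 4.2 gives $(J_n+2)G\ge b/8$, which proves the lower bound.

For fixed $\gamma$, only finitely many $n$ satisfy $\gamma<c_2/J_n$. Lemma 4.5 therefore bounds $\mathbb E\,N_\gamma$ in all blocks by a finite number $N(\gamma)\ge1$. Lemma 4.6 applies with

$$\omega(t)=\sum_{k\ge1}\frac{2^{-k}}{N(2^{-k})}\,\mathbf 1\{t>2^{-k}\}.$$

Eqs. (3) and (4) give $\omega(\|f_{\mathbf z}-f_{\mathbf z^j}\|_\infty/2)\le L/(n\lambda)$. Since $\omega$ is nondecreasing and positive on $(0,+\infty)$, we get $\beta_n\to0$. Accuracy follows as in Theorem 2.1. □

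## 6 Example: The $\ell_p$ Ball, for $p>2$

We now explain why the usual example of exponent $p$ could not replace our construction. Let $2<p<\infty$ and $q=p/(p-1)$. Let $\mathcal X$ be the unit ball of $\ell_q$, and consider the functions $x\mapsto\langle\alpha,x\rangle$ with $\|\alpha\|_{\ell_p}\le1$. The penalty $\|\alpha\|_{\ell_p}^p$ satisfies Eq. (2) with $\xi=p$. Define

$$K(x,x')=\sum_i\frac{x_ix_i'}{\max\{|x_i|,|x_i'|\}^{2-q}},\qquad\text{with }0/0=0.$$

**Proposition 6.1.** *$K$ is a positive semidefinite kernel with $K(x,x)\le1$ on $\mathcal X$. For $\|\alpha\|_{\ell_p}\le1$ and $\delta>0$, its reproducing kernel Hilbert space contains a function $f$ with*

$$\|f\|_\infty\le1,\qquad\|f-\langle\alpha,\cdot\rangle\|_\infty\le\delta,\qquad\|f\|_K^2\le\delta^{2-p}.$$

*Proof.* For $s,s'>0$,

$$\max\{s,s'\}^{q-2}=(2-q)\int_0^\infty\mathbf 1\{s\le t\}\,\mathbf 1\{s'\le t\}\,t^{q-3}\,dt.$$

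Thus $K$ is positive semidefinite on all of $\ell_q$, with $K(x,x)=\|x\|_{\ell_q}^q$.

Let $w_i=\operatorname{sign}(\alpha_i)|\alpha_i/\delta|^{p-1}$, and let $f$ be the restriction of $\delta K(w,\cdot)$ to $\mathcal X$. Then $\|f\|_K^2\le\delta^2\|w\|_{\ell_q}^q\le\delta^{2-p}$.

If $|x_i|\le|w_i|$, the $i$th term of $f(x)$ equals $\alpha_ix_i$. Otherwise it lies between $0$ and $\alpha_ix_i$, and $|\alpha_ix_i|=\delta|w_i|^{q-1}|x_i|\le\delta|x_i|^q$. Summing over $i$ gives $|f(x)|\le\sum_i|\alpha_ix_i|\le1$ and $|f(x)-\langle\alpha,x\rangle|\le\delta$. □

The approximating functions admit the exponent $2$, through the penalty $\delta^{p-2}\|f\|_K^2$. Tikhonov regularization therefore learns the $\ell_p$ ball to any fixed accuracy with $\beta=\mathcal O(n^{-1})$. By Corollary 5.2, no such approximation exists for $\mathcal F_\xi$.

## 7 Discussion

We have shown that the rate $(n\lambda)^{-1/(\xi-1)}$ of [13] is optimal over all penalties, in the worst case over classes that admit the exponent $\xi$. At fixed accuracy, regularization can be less stable than averaging by a factor of order $n^{(\xi-2)/(\xi-1)}$. The cause is the concavity of the optimal value, which makes small amounts of overfitting accumulate along a resampling chain. An average of minimizers need not minimize any penalized empirical risk, and so it escapes this constraint.

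Our lower bound requires the penalty and $\lambda$ to be fixed before the data are seen. It does not cover cross-validation or penalties built from the observed inputs. The classes $\mathcal F_\xi$ were also designed for the purpose, and we do not know whether a classical function space behaves in the same way. Finally, it would be interesting to know whether resampling chains are the only obstruction, that is, whether Theorem 3.2 has a converse for every class.
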